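\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,algorithm,algpseudocode,enumitem}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{{\varepsilon}}
\def\cH{{\mathcal H}}
\def\cE{{\mathcal E}}
\def\cX{{\mathcal X}}
\def\one{{\mathbf 1}}
\def\Reg{{\mathrm{Regret}}}
\def\tO{{\widetilde O}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Cube-Root Bayesian Regret for Epsilon-Greedy Exploration under Smooth Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many recommendation platforms explore by showing a random item to a fraction of their users, and retrain in batches. We ask how small Bayesian regret can be when this fraction is the only control. In the linear-Gaussian model with $n$ users, methods that learn only from the randomized users can be forced to pay order $\sqrt n$. We show that training on all data, and ending exploration when a simple test passes, gives $\tO(n^{1/3})$, provided the model is retrained whenever the data doubles. This holds for every fixed user distribution with embedding norms bounded above and below, without a diversity or margin condition. It extends to black-box learners with a square-loss guarantee, small eluder-type dimension and bounded leverage, under priors with smooth item intercepts. For arbitrary traffic, we bound regret by an explicit function of the batch sizes. On a two-item instance this bound is tight up to logarithms: for all traffic under one admissible learner, and for a fixed number of batches under the posterior mean. Under the posterior mean, the exponent $1/3$ cannot be improved if no batch exceeds $n^{2/3}$. Some restriction on the batches is necessary, since suitably delayed retraining achieves $\tO(n^{1/4})$ on the same instance.
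\end{abstract}

\maketitle

\section{Introduction}

A recommendation system has to collect data on new items before it can personalize them. Often it does so by uniform exploration: a fraction $\eps_t$ of the users in period $t$ receive a random item, and the others receive the item that the current model ranks first. This design works with any regression model, and leaves the platform only the rates $\eps_t$ to choose.

Che, Ceylan, McInerney and Kallus~\cite{che} choose these rates by minimizing Bayesian regret in a linear-Gaussian model, and find experimentally that the best schedule depends strongly on the batch sizes. Their work raises the question of how much optimizing the rate can achieve. Two restrictions in their methods bear on the answer:
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Explore-only data.} Their posterior ignores the users who were served greedily.
\item \textbf{Fixed schedules.} Their planner commits to its rates in advance. Their model-predictive controller (MPC) lifts this restriction but keeps the first.
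\end{itemize}
With frequent updates, we show that either restriction can force regret of order $\sqrt n$. Removing both is harder to analyze, because greedy data is selected by the model that it trains. An underestimated item may never reach the users who would reveal the error. Existing analyses exclude this by assuming that users are diverse, which can fail for clustered or categorical embeddings.

Our main observation is that the prior can take the place of diversity. Whatever the geometry of the users, only a small set of reward functions can trap a greedy policy that is already fairly accurate. The platform can test for this set, and needs to keep exploring only while the test fails. Our contributions are the following.
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Greedy without diversity.} After $m$ uniformly explored users, greedy with retraining at every doubling of the data has $\tO(1)$ expected regret outside an event of probability $\tO(m^{-1/2})$ (Theorem~\ref{thm:warm}).
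\item \textbf{A bound for every traffic pattern.} A stopping rule attains Bayesian regret $\tO(\Phi^*)$, where $\Phi^*$ is an explicit function of the batch sizes (Theorem~\ref{thm:main}). This is $\tO(n^{1/3})$ with retraining at every doubling. With $T$ well-chosen batches the exponent is $1/(3-2^{2-T})$.
\item \textbf{Lower bounds for all adaptive rules.} On an instance with two items and two user types, $\Phi^*$ is tight up to logarithms for every traffic pattern under one admissible learner. Under the posterior mean it is tight for fixed $T$, and order $n^{1/3}$ is unavoidable when batches are at most $n^{2/3}$ (Theorems~\ref{thm:traffic} and~\ref{thm:small}).
\item \textbf{Delay can help.} On that instance, the posterior mean with polylogarithmically many suitably timed updates attains $\tO(n^{1/4})$. This beats every exploration rule that retrains after each user (Theorem~\ref{thm:delay}).
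\end{itemize}
The first two results hold under Assumptions~\ref{ass:learner}--\ref{ass:prior}. These cover the linear-Gaussian model for every user distribution with norms bounded above and below. They also cover nonlinear regression with small eluder-type dimension, bounded leverage and smooth item intercepts.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} defines the problem. Section~\ref{sec:self} analyzes greedy data, Section~\ref{sec:stop} gives the stopping rule, and Section~\ref{sec:limits} studies its optimality. All proofs are in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{Uniform Exploration}
The standard worst-case guarantee for uniform exploration has order $n^{2/3}$~\cite{langford}. Forced sampling gives logarithmic regret under margin and design conditions on the true parameter~\cite{gz}. We follow~\cite{che} in averaging over a fixed prior, so minimax lower bounds do not apply. Cube-root scaling is classical in the sequential testing of one normal mean with a sampling cost~\cite{chernoff}. We show that it persists for general user populations once greedy data is used. Our exponent for $T$ batches is a counterpart of the minimax exponent in~\cite{perchet}. Policies that target their exploration can have Bayesian regret of order $\log^2 n$ without contexts~\cite{lai}, and our lower bounds do not concern them.

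\paragraph{Greedy Algorithms}
Greedy performs well when contexts are diverse or randomly perturbed~\cite{bastani,kannan,raghavan,kim}. In particular, Raghavan et al.~\cite{raghavan} obtain $\tO(n^{1/3})$ Bayesian regret by perturbing every context. We leave the contexts unchanged. Our test is related in spirit to the spanning condition of Hao et al.~\cite{hao} and to the self-identifiability of Slivkins et al.~\cite{slivkins}, which characterizes the success of greedy for finite model classes. What we add is a bound on the prior probability that such a condition fails at a given accuracy. Its proof uses the generalized eluder dimension~\cite{russo,gentile,voql}. Banihashem et al.~\cite{bani} bound the failure probability of greedy without contexts using reward tapes and anti-concentration. We use the same tools, but must also handle a platform that adapts its rate to the data.

\section{Setting}
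\label{sec:setting}

There are $K\ge2$ items and $T$ periods. Period $t$ has a fixed number $n_t\ge1$ of users. We write $N_t=n_1+\dots+n_t$ and $n=N_T\ge2$. User embeddings are iid from a distribution $\mu$ on $\cX$. Showing item $a$ to user $x$ gives a reward with mean $f_a(x)$, where $f=(f_1,\dots,f_K)$ is drawn once from a prior.

At the start of period $t$, a \emph{learner} computes estimates $\hat f_t=(\hat f_{t,a})_a$ from the earlier data. An \emph{exploration rule} chooses $\eps_t\in[0,1]$ as a possibly randomized function of that data. Each user independently joins the explore group with probability $\eps_t$, so that
\[
\pi_t(a|x)=\eps_t/K+(1-\eps_t)\one\{a=\arg\max\nolimits_b\hat f_{t,b}(x)\}.
\]
Ties go to the lowest index. Regret is the random variable
\[
\Reg=\sum_{t=1}^T n_t\int\Big[\max_a f_a(x)-\sum_a\pi_t(a|x)f_a(x)\Big]d\mu(x),
\]
and Bayesian regret is $\E[\Reg]$. We let $G_t$ be the regret per user of the greedy assignment in period $t$, and we track exploration by
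\[
M_t=1+\sum\nolimits_{s\le t}\eps_sn_s .
\]

Our main example is the \emph{linear-Gaussian model}. Here $f_a(x)=x^\top\theta_a$ with $\theta\sim N(0,I_{Kd})$, and the noise is $N(0,1)$. The set $\cX$ is the support of $\mu$, and $0<\rho\le\|x\|\le1$ on it. Unless we say otherwise, the learner is ridge regression with unit penalty on all past data, which is the posterior mean. We write $\lambda$ for the smallest nonzero eigenvalue of $\int xx^\top d\mu$.

\section{Self-Sustaining Exploitation}
\label{sec:self}

We begin with three assumptions. Write $h_{t,a}=\hat f_{t,a}-f_a$ for the estimation error, $\|h\|_S^2=\int_Sh^2d\mu$, and $W=\sup_{x,a,b}|f_a(x)-f_b(x)|$. The first assumption says that the learner has small square loss on the traffic that it has seen.

\begin{assumption}
\label{ass:learner}
There are $\beta,B\ge1$ and a class $\cH$ of functions, separable in the supremum norm, with $h^2\le\beta$ for $h\in\cH$ and $\E W^2\le B^2$. Under every exploration rule, the following event $\cE$ has probability at least $1-n^{-2}$: $W\le B$, and for all $t,a$,
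\[
h_{t,a}\in\cH,\qquad \sum\nolimits_{s<t}n_s\int\pi_s(a|x)h_{t,a}(x)^2d\mu(x)\le\beta .
\]
\end{assumption}

The second bounds the generalized eluder dimension of $\cH$ and the leverage of a user relative to the whole population. It says nothing about the users for whom a given item is best. Put $\eta=\beta/n$.

\begin{assumption}
\label{ass:class}
For all $x_1,\dots,x_n\in\cX$,
\begin{equation}
\label{eq:eluder}
\sum_{i=1}^n\sup_{h\in\cH}\frac{h(x_i)^2}{\beta+\sum_{j\le i}h(x_j)^2}\le D .
\end{equation}
Also $h(x)^2\le\kappa(\eta+\|h\|_\cX^2)$ for all $h\in\cH$ and $x\in\cX$.
\end{assumption}

The third asks for one smooth direction in the prior of each item. It holds with $J=1$ and $\phi=1$ if each item has an independent intercept with density at most $L$. The rest of the prior is then arbitrary.

\begin{assumption}
\label{ass:prior}
There are a fixed function $\phi\ge1$ and a fixed partition of $\cX$ into $J$ cells with the following property. For each cell and item $a$, we can write $f_a=g+Z\phi$ on that cell, where the scalar $Z$ has density at most $L$ conditional on $g$ and $(f_b)_{b\ne a}$.
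\end{assumption}

\begin{lemma}
\label{lem:examples}
(a) For every $\mu$, the linear-Gaussian model satisfies Assumptions~\ref{ass:learner}--\ref{ass:prior} with $\beta,B^2=O(d\log^2(dKn))$, $D=d\log(1+n)$, $\kappa=1/\lambda$, $J=2d$ and $L=\sqrt d/\rho$.

(b) Suppose rewards lie in $[0,1]$ and each $f_a$ lies in a separable class $\mathcal F$ of $[0,1]$-valued functions that has a $1/n$-net of size $\mathcal N$ in the supremum norm. Then least squares over $\mathcal F$ satisfies Assumption~\ref{ass:learner} with $\cH=\mathcal F-\mathcal F$, $B=1$ and $\beta=16\log(K\mathcal Nn^2)+6$.
\end{lemma}

The notation $\tO$ hides factors polynomial in $\log n$ and in $K$, $J$, $L$, $D$, $\kappa$, $\beta$ and $B$. For a fixed linear-Gaussian instance these factors are polylogarithmic in $n$. We set
\[
\Gamma=KJLD,\qquad A=96\,\Gamma\max\{B\sqrt{\kappa K\beta},\,K\beta\}.
\]

The \emph{margin} of item $a$ at user $x$ is
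\[
\gamma_a(x)=\big(f_a(x)-\max\nolimits_{b\ne a}f_b(x)\big)/\phi(x).
\]
Suppose margins are estimated to accuracy $r$. Greedy then shows item $a$ to every user with $\gamma_a>r$, and the doubtful users are those with $|\gamma_a|\le r$. Further exploration is unnecessary if the first group is informative about the second.

\begin{definition}
The reward function $f$ is \emph{$r$-self-sustaining} if
\[
\|h\|^2_{\{|\gamma_a|\le r\}}\le\eta+\|h\|^2_{\{\gamma_a>r\}}\quad\text{for all }a\text{ and all }h\in\cH .
\]
The same definition applies to $\hat f_t$, using its own margins.
\end{definition}

The next proposition is the key step. Its bound does not involve $\mu$.

\begin{proposition}
\label{prop:key}
Under Assumptions~\ref{ass:learner}--\ref{ass:prior}, for every $r>0$, the prior probability that $f$ is not $r$-self-sustaining is at most $8\Gamma r$.
\end{proposition}

The idea is to sort the users by decreasing margin and measure how much new information each one carries. By~\eqref{eq:eluder} the total is small in any order. Changing $Z$ moves the decision threshold but preserves the order within a cell. The threshold is therefore unlikely to land where much new information is concentrated.

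We next turn this property into a regret bound. Let
\[
r(m)=4\sqrt{\kappa K\beta/m}.
\]

\begin{lemma}
\label{lem:greedy}
Under Assumptions~\ref{ass:learner}--\ref{ass:prior}, there is a nonincreasing function $\Psi\ge0$, determined by $f$, with $\E\Psi(q)\le A/q$ for $q\ge1$. Under any exploration rule, the following hold on $\cE$.
\begin{enumerate}[label=(\alph*),leftmargin=0.6cm]
\item The margins of $\hat f_t$ and $f$ differ by at most $r(M_{t-1})$, and $G_t\le\Psi(M_{t-1})$.
\item If $f$ is $r(M_{\tau-1})$-self-sustaining and $\eps_s=0$ for all $s\ge\tau$, then $G_t\le\Psi(M_{\tau-1}+N_{t-1}-N_{\tau-1})$ for all $t\ge\tau$.
\end{enumerate}
\end{lemma}

In part (b), a greedily served user improves the bound exactly as much as a randomized one. This gives our first main result.

\begin{theorem}
\label{thm:warm}
Let Assumptions~\ref{ass:learner}--\ref{ass:prior} hold. Fix $\tau\ge2$ and put $m=N_{\tau-1}$. Suppose $\eps_t=1$ for $t<\tau$, and suppose $\eps_t=0$ and $n_t\le1+N_{t-1}$ for $t\ge\tau$. There is an event $F$ with $\P(F)\ge1-A/\sqrt m-n^{-2}$ and
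\[
\E\Big[\one_F\sum\nolimits_{t\ge\tau}n_tG_t\Big]\le A\log_2(1+n).
\]
\end{theorem}

\section{Exploration via Stopping}
\label{sec:stop}

By Theorem~\ref{thm:warm}, most reward functions need little exploration. The exceptions are costly, so the platform should detect them.

A \emph{plan} is a vector $k$ with $k_t\in[0,n_t]$, the expected number of users to randomize in period $t$ if exploration is still running. With $m_t=1+k_1+\dots+k_t$, define
\begin{equation}
\label{eq:phi}
\Phi(k)=\sum_{t=1}^T\Big(\frac{k_t}{\sqrt{m_{t-1}}}+\frac{n_t}{m_{t-1}}\Big),\qquad\Phi^*=\min_k\Phi(k).
\end{equation}
The second term is the cost of greedy errors. The first is the cost of exploration, discounted by the chance that it is still needed. Algorithm~\ref{alg:stop} follows a plan until the fitted model is self-sustaining.

\begin{algorithm}[t]
\caption{Explore until self-sustaining}\label{alg:stop}
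\begin{algorithmic}
\Require Plan $k$, user distribution $\mu$, and $\cH,\phi,\kappa,\beta$.
\For{$t=1,\dots,T$}
\State Fit $\hat f_t$ on all data from periods $1,\dots,t-1$.
\If{$\hat f_s$ is $2r(m_{s-1})$-self-sustaining for some $s\le t$}
\State Serve period $t$ with $\eps_t=0$.
\Else
\State Serve period $t$ with $\eps_t=k_t/n_t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:learner}--\ref{ass:prior}, for all batch sizes and every plan $k$, Algorithm~\ref{alg:stop} satisfies
\[
\E[\Reg]\le A\,\Phi(k)+B .
\]
\end{theorem}

Evaluating~\eqref{eq:phi} gives explicit rates.

\begin{corollary}
\label{cor:rates}
(a) Let Assumptions~\ref{ass:learner}--\ref{ass:prior} hold, and let $n_t\le1+N_{t-1}$ for all $t$. With the plan $m_t=1+\min\{N_t,n^{2/3}\}$, Algorithm~\ref{alg:stop} has
\[
\E[\Reg]=\tO(n^{1/3}),\qquad\P(\Reg>u)=\tO(u^{-1/2}),
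\]
uniformly in $u\ge1$.

(b) Let $\alpha_T=1/(3-2^{2-T})$. Every traffic pattern with $T$ periods has $\Phi^*\ge n^{\alpha_T}/2$. Some pattern with at most $T$ periods has $\Phi^*\le3Tn^{\alpha_T}$.
\end{corollary}

In part (a) the median regret is $\tO(1)$, so the bound on the mean is driven by rare reward functions. In part (b) the exponents for $T=2,3,4$ are $1/2$, $2/5$ and $4/11$. A number of periods of order $\log\log n$ suffices for $\tO(n^{1/3})$.

\paragraph{Implementation Details}
The algorithm needs the following inputs.
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{User distribution.} The test integrates over $\mu$, for instance over a stored table of embeddings. In the linear model, the test at radius $r$ is one matrix inequality per item:
\[
\int_{|\gamma_a|\le r}xx^\top d\mu\ \preceq\ \frac In+\int_{\gamma_a>r}xx^\top d\mu .
\]
For a general class it is an optimization over $\cH$, which we do not claim is efficient.
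\item \textbf{Model constants.} Beyond $\cH,\phi,\kappa$ and $\beta$, the rule uses no information about the prior.
\item \textbf{Batch sizes.} A minimizer of $\Phi$ depends only on the traffic. The plan in Corollary~\ref{cor:rates}(a) needs no forecast other than $n$.
\end{itemize}

\section{Limits of Uniform Exploration}
\label{sec:limits}

The \emph{two-type instance} is the linear-Gaussian model with $K=d=2$ and $\mu$ uniform on $\{e_1,e_2\}$. It is hard when the items are nearly tied for one type, since exploring that type means also randomizing the other. Below, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\begin{theorem}
\label{thm:traffic}
On the two-type instance, the following hold for all batch sizes and every exploration rule.
\begin{enumerate}[label=(\alph*),leftmargin=0.6cm]
\item With the posterior mean, $\E[\Reg]\ge c\,4^{-T}\Phi^*/\log^2n$.
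\item There is a learner, depending only on $n$, that satisfies Assumptions~\ref{ass:learner}--\ref{ass:prior} with parameters as in Lemma~\ref{lem:examples}(a), and for which $\E[\Reg]\ge c\,\Phi^*/\log^2n$.
\end{enumerate}
\end{theorem}

Thus, up to logarithms, $\Phi^*$ is the best dependence on traffic that can be guaranteed for a black-box learner. For the posterior mean, the factor $4^{-T}$ is useful only with few periods. The next theorem covers frequent updates.

\begin{theorem}
\label{thm:small}
Consider the two-type instance with the posterior mean. Let $m$ be an integer with $\max\{C,n_1,\dots,n_T\}\le m\le n^{2/3}$.
\begin{enumerate}[label=(\alph*),leftmargin=0.6cm]
\item Every rule has $\P(\Reg\ge m/16)\ge c/\sqrt m$.
\item Every rule that keeps $\sum_t\eps_tn_t<m/4$ has $\P(\Reg\ge n/(8\sqrt m))\ge c/\sqrt m$.
\end{enumerate}
Consequently, if all $n_t\le n^{2/3}$, every rule has $\E[\Reg]\ge cn^{1/3}$. If all $n_t\le\sqrt n$, every schedule fixed in advance has $\E[\Reg]\ge c\sqrt n$.
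\end{theorem}

With one user per period, part (a) matches the tail in Corollary~\ref{cor:rates}(a) up to the scale $n^{2/3}$. Part (b) matches the failure probability in Theorem~\ref{thm:warm}. The last statement shows that the rate must adapt to the data. Greedy data is needed as well.

\begin{proposition}
\label{prop:only}
Take the linear-Gaussian model with $K=d=2$ and $\mu$ uniform on the unit circle. If the learner and the rule use only data from the explore group, then $\E[\Reg]\ge c\sqrt n$ for all batch sizes.
\end{proposition}

This applies to both the planner and the MPC of~\cite{che}, even when their optimization problems are solved exactly.

One might expect the $n^{1/3}$ lower bound for the posterior mean to hold for all traffic, since batching delays information. It does not.

\begin{theorem}
\label{thm:delay}
On the two-type instance with the posterior mean, there are batch sizes with $T=O(\log^5n)$ and an exploration rule such that $\E[\Reg]=\tO(n^{1/4})$.
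\end{theorem}

With immediate retraining, an item that narrowly takes the lead tends to lose it again. With delayed retraining it keeps the lead for a large batch. This produces many observations on the undecided type without randomizing the other type.

\section{Conclusion}

Under a smooth prior and our assumptions on the learner, uniform exploration is needed only until exploitation sustains itself. Stopping at that point gives $\tO(n^{1/3})$ Bayesian regret with frequent retraining, and this exponent is optimal when batches are small. We have not optimized the dependence on $d$, $K$ or the logarithms, and the test would need calibration in practice. For the posterior mean with many large batches, the optimal regret remains open. In particular, we have not shown that the exponent $1/4$ is optimal, or that it is attainable for every user distribution.

\appendix
\section{Appendix}

We use one standard fact several times. Let $Y$ be a running sum of adapted indicators, and let $\Lambda$ be the running sum of their conditional means. Then $e^{Y-2\Lambda}$ and $e^{\Lambda/2-Y}$ are supermartingales. By Ville's inequality, each of
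\begin{equation}
\label{eq:count}
Y\le2\Lambda+y,\qquad\Lambda\le2Y+2y
\end{equation}
holds at all times with probability at least $1-e^{-y}$.

\paragraph{Proof of Lemma~\ref{lem:examples}}
(a) Let $\delta=1/(3Kn^2)$ and fix $a$. If user $i$ has embedding $X_i$ and receives item $A_i$, put $Y_i=\one\{A_i=a\}X_iX_i^\top$. Let $V_t$ be $I$ plus the sum of the $Y_i$ before period $t$. Each of the next three statements holds for all $t$ with probability at least $1-\delta$:
\begin{gather*}
\|\theta_a\|\le\sqrt d+\sqrt{2\log(1/\delta)},\\
\|\hat\theta_{t,a}-\theta_a\|_{V_t}\le\|\theta_a\|+\sqrt{\log\det V_t+2\log(1/\delta)},\\
\sum\nolimits_{s<t}n_s\int\pi_s(a|x)xx^\top d\mu\preceq2\log(d/\delta)\,V_t .
\end{gather*}
The first is Gaussian concentration, and the second is Theorem~2 of~\cite{abbasi}.

For the third, $0\preceq Y_i\preceq I$ gives $\log\E_{i-1}e^{-Y_i}\preceq-\frac12\E_{i-1}Y_i$. We use the consequence of Lieb's theorem that $\E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\E e^Y}$ for fixed symmetric $H$ and random symmetric $Y$~\cite{tropp}. It shows that $\operatorname{tr}\exp\sum_i(\frac12\E_{i-1}Y_i-Y_i)$ is a supermartingale started at $d$. Ville's inequality gives $\sum_i\E_{i-1}Y_i\preceq2\sum_iY_i+2\log(d/\delta)I$, which implies the claim.

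Since $\log\det V_t\le d\log(1+n)$, Assumption~\ref{ass:learner} follows with the stated $\beta$ and $\cH=\{x\mapsto u^\top x:\|u\|^2\le\beta\}$. The conditions on $W$ follow from $W\le2\max_a\|\theta_a\|$.

The $i$th term of~\eqref{eq:eluder} is at most $x_i^\top(I+\sum_{j\le i}x_jx_j^\top)^{-1}x_i$. This is at most the increment of the log-determinant, so $D=d\log(1+n)$ works. The support of $\mu$ lies in the range of $\int xx^\top d\mu$, which gives $\kappa=1/\lambda$.

Finally, partition $\cX$ by the first coordinate $j$ of largest modulus and by its sign. Take $\phi(x)=\sqrt d\,\|x\|_\infty/\rho$, $Z=\pm\rho\,\theta_{a,j}/\sqrt d$ with that sign, and $g(x)=\sum_{l\ne j}\theta_{a,l}x_l$.

(b) This is the standard argument of~\cite{agarwal}. Fix $a$ and $g$ in the net, and let $R_i$ be the reward of user $i$. Put
\[
Z_i=\one\{A_i=a\}\big[(g(X_i)-R_i)^2-(f_a(X_i)-R_i)^2\big].
\]
Given $f$ and the past, $Z_i$ has mean $q_i=\int\pi_s(a|x)(g-f_a)^2d\mu$, where $s$ is the period of user $i$. Its second moment is at most $4q_i$, so $\E_{i-1}e^{-Z_i/8}\le e^{-q_i/16}$. With probability $1-n^{-2}$, Ville's inequality gives $\sum q_i\le2\sum Z_i+16\log(K\mathcal Nn^2)$ for all $a$, $g$ and times. The least squares solution has $\sum Z_i\le0$. Rounding it to the net changes each of the two sums by at most $2$. \qed

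\paragraph{Proof of Proposition~\ref{prop:key}}
For $x$ in a cell $\mathcal C$, define
\begin{gather*}
S_a(x)=\{x'\in\mathcal C:\gamma_a(x')\ge\gamma_a(x)\},\\
\ell_a(x)=\sup_{h\in\cH}\frac{h(x)^2}{\eta+\|h\|^2_{S_a(x)}} .
\end{gather*}
Fix $f$, $a$ and $\mathcal C$, and draw $X_1,\dots,X_n$ iid from $\mu$. List the points of $\mathcal C$ first, in decreasing order of $\gamma_a$. By~\eqref{eq:eluder} and $h^2\le\beta$,
\[
\sum_{i:X_i\in\mathcal C}\sup_h\frac{h(X_i)^2}{2\beta+\sum_{j\ne i}h(X_j)^2\one\{X_j\in S_a(X_i)\}}\le D .
\]
Condition on $X_i$. The expectation of a supremum is at least the supremum of the expectations. By Jensen's inequality, the $i$th term therefore has conditional mean at least $\ell_a(X_i)/(2n)$. Hence $\int_{\mathcal C}\ell_a\,d\mu\le2D$, and for every $f$,
\begin{equation}
\label{eq:total}
\sum\nolimits_a\int\ell_a\,d\mu\le2KJD .
\end{equation}

On $\mathcal C$ we have $\gamma_a=Z+(g-\max_{b\ne a}f_b)/\phi$. So $S_a(x)$ and $\ell_a(x)$ are determined by $g$ and $(f_b)_{b\ne a}$. By Assumption~\ref{ass:prior}, for fixed $x$ and any $w\ge0$ that is a function of $\ell_a(x)$,
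\begin{equation}
\label{eq:anti}
\P\big(|\gamma_a(x)|\le w\mid\ell_a(x)\big)\le2Lw .
\end{equation}
Let $Q=\sum_a\int\ell_a\one\{|\gamma_a|\le r\}d\mu$. By~\eqref{eq:total} and~\eqref{eq:anti}, $\E Q\le4\Gamma r$, so $\P(Q>1/2)\le8\Gamma r$.

If $|\gamma_a(x)|\le r$, then $S_a(x)\subseteq\{\gamma_a\ge-r\}$. Thus for all $h\in\cH$,
\begin{equation}
\label{eq:point}
h(x)^2\le\ell_a(x)\big(\eta+\|h\|^2_{\{|\gamma_a|\le r\}}+\|h\|^2_{\{\gamma_a>r\}}\big).
\end{equation}
When $Q\le1/2$, integrating over $\{|\gamma_a|\le r\}$ and rearranging shows that $f$ is $r$-self-sustaining. \qed

\paragraph{Proof of Lemma~\ref{lem:greedy}}
For $q\ge1$ put $w_a(x)=\sqrt{6K\beta\ell_a(x)/q}$ and
\[
\Psi(q)=\sum\nolimits_a\int2w_a\one\{|\gamma_a|\le2w_a\}\,d\mu .
\]
This is nonincreasing in $q$. By~\eqref{eq:anti} and~\eqref{eq:total},
\[
\E\Psi(q)\le8L\,\E\sum\nolimits_a\int w_a^2\,d\mu\le96K\beta\Gamma/q\le A/q .
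\]

Work on $\cE$. Suppose that $\sum_{s<t}n_s\pi_s(a|x)\ge(q-1)/K$ for all $x$ in a set $S$, where $1\le q\le n+1$. Then $(q-1)\|h_{t,a}\|_S^2\le K\beta$. Also $\|h_{t,a}\|_S^2\le\beta$ and $q\eta\le2\beta$. Since $K\ge2$,
\begin{equation}
\label{eq:set}
\eta+\|h_{t,a}\|_S^2\le3K\beta/q .
\end{equation}

For (a), take $S=\cX$ and $q=M_{t-1}$. Assumption~\ref{ass:class} gives $|h_{t,a}|\le r(M_{t-1})/2$, which proves the claim about margins. The definition of $\ell_a$ gives $|h_{t,a}|\le w_a$ everywhere.

For (b), let $r=r(M_{\tau-1})$. By (a), every period $s\ge\tau$ assigns item $a$ on all of $S=\{\gamma_a>r\}$. So~\eqref{eq:set} holds for this $S$ with $q=M_{\tau-1}+N_{t-1}-N_{\tau-1}$. Because $f$ is $r$-self-sustaining, \eqref{eq:point} gives
\[
h_{t,a}(x)^2\le2\ell_a(x)(\eta+\|h_{t,a}\|_S^2)\le w_a(x)^2\quad\text{if }|\gamma_a(x)|\le r .
\]

In both cases $|h_{t,a}|\le w_a$ wherever $|\gamma_a|\le r(M_{t-1})$. Suppose greedy loses $\Delta>0$ at $x$. Then the chosen item or the best item has $2|h_{t,a}(x)|\ge\Delta$, and both have $|\gamma_a(x)|\le\Delta$. For that item,
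\[
|\gamma_a(x)|\le\Delta\le2|h_{t,a}(x)|\le r(M_{t-1}).
\]
Hence $\Delta\le2w_a(x)\one\{|\gamma_a(x)|\le2w_a(x)\}$. Integrating gives $G_t\le\Psi(q)$. \qed

\paragraph{Proof of Theorem~\ref{thm:warm}}
Let $F$ be the event that $\cE$ holds and $f$ is $r(1+m)$-self-sustaining. Proposition~\ref{prop:key} bounds its probability. On $F$, Lemma~\ref{lem:greedy}(b) gives $G_t\le\Psi(1+N_{t-1})$ for $t\ge\tau$. Since $y\le\log_2(1+y)$ on $[0,1]$, we have
\begin{equation}
\label{eq:log}
\frac{n_t}{1+N_{t-1}}\le\log_2\frac{1+N_t}{1+N_{t-1}}\quad\text{when }n_t\le1+N_{t-1}.
\end{equation}
Take expectations and sum over $t\ge\tau$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
Suppose the margins $\gamma$ and $\gamma'$ of two reward functions differ by at most $s$. Then
\[
\{|\gamma'_a|\le r\}\subseteq\{|\gamma_a|\le r+s\},\qquad\{\gamma'_a>r\}\supseteq\{\gamma_a>r+s\}.
\]
So if the first is $(r+s)$-self-sustaining, the second is $r$-self-sustaining.

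Let $\tau$ be the first period in which the test passes, with $\tau=\infty$ if there is none. For $t\le\tau$ we have $M_{t-1}=m_{t-1}$. On $\cE\cap\{\tau>t\}$, Lemma~\ref{lem:greedy}(a) therefore implies that $f$ is not $3r(m_{t-1})$-self-sustaining. By Proposition~\ref{prop:key},
\begin{equation}
\label{eq:tau}
\P(\cE,\ \tau>t)\le24\Gamma\,r(m_{t-1})\le\frac{A}{B\sqrt{m_{t-1}}} .
\end{equation}
In the same way, $f$ is $r(m_{\tau-1})$-self-sustaining on $\cE\cap\{\tau\le T\}$. For $t\ge\tau$ we have $m_{\tau-1}+N_{t-1}-N_{\tau-1}\ge m_{t-1}$. The two parts of Lemma~\ref{lem:greedy} thus give $G_t\le\Psi(m_{t-1})$ for every $t$. On $\cE$,
\[
\Reg\le\sum\nolimits_t\big(Bk_t\one\{\tau>t\}+n_t\Psi(m_{t-1})\big),
\]
so $\E[\Reg\,\one_\cE]\le A\Phi(k)$. By Cauchy--Schwarz, the complement contributes at most $n\E[W\one_{\cE^c}]\le B$. \qed

\paragraph{Proof of Corollary~\ref{cor:rates}}
(a) Let $U=n^{2/3}$. Since $m_t\le2m_{t-1}$,
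\[
k_t/\sqrt{m_{t-1}}\le3(\sqrt{m_t}-\sqrt{m_{t-1}}).
\]
With~\eqref{eq:log}, this gives $\Phi(k)\le3\sqrt{1+U}+\log_2(1+n)+n/U$, and the bound on the mean follows.

For the tail put $v=u/(3B)$. The case $v<1$ is trivial, and the case $v>U/2$ follows from Markov's inequality. Otherwise let $t$ be the first period with $m_{t-1}\ge v$. It exists because $m_{T-1}\ge m_T/2$. We have $m_{t-1}\le2v\le U$, so the plan has $k_s=n_s$ for $s<t$. On $\cE\cap\{\tau\le t\}$, Lemma~\ref{lem:greedy} gives
\[
\Reg\le2Bv+\sum\nolimits_sn_s\Psi(1+N_{s-1}).
\]
By~\eqref{eq:log}, \eqref{eq:tau} and Markov's inequality,
\[
\P(\Reg>3Bv)\le A/\sqrt v+A\log_2(1+n)/v+n^{-2}.
\]

(b) For any plan, $\Phi=\Phi(k)\ge1$ and $m_t-1\le\Phi\sqrt{m_{t-1}}$. So $m_t\le2\Phi\sqrt{m_{t-1}}$, and induction gives $m_t\le(2\Phi)^{2-2^{1-t}}$. Then $n\le\Phi m_{T-1}\le(2\Phi)^{1/\alpha_T}$.

Conversely, put $\nu=n^{\alpha_T}$, $k_t=\nu^{2-2^{1-t}}$ for $t\ge0$, and $n_t=\lceil\nu k_{t-1}\rceil\ge k_t$. Since $\nu k_{T-1}=n$, the traffic reaches $n$ within $T$ periods. Truncate it there, and do not explore in the last period. As $m_{t-1}\ge k_{t-1}$, each period contributes at most $2\nu+1\le3\nu$ to $\Phi$. \qed

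\paragraph{Conventions for the two-type instance}
Give each type--item pair a tape of iid $N(0,1)$ noise, whose $j$th entry is used at the $j$th observation of that pair. If the pair has mean $\theta$ and its tape has partial sums $S(j)$, its posterior mean after $j$ observations is
\begin{equation}
\label{eq:est}
\theta+\frac{S(j)-\theta}{j+1}.
\end{equation}
From now on $k_t=\eps_tn_t$. In the next two proofs we fix type-2 means that differ by at least $1$, an event of constant prior probability. Type 2 then contributes at least $\sum_tk_t/4$ to regret. We also fix $\theta\in[0,1]$, and write $\P_0$ for the law under which both type-1 means equal $\theta$. In those proofs, counts, tapes and estimates refer to type 1.

\paragraph{Proof of Theorem~\ref{thm:traffic}}
Let $\P_v$ be the law under which item 2 has type-1 mean $\theta+v$ instead. The conditional prior density of $v$ is at least $c$ on $[0,1]$. Let $U_t$ be the event that greedy chooses item 1 for type 1 in period $t$. Under $\P_v$,
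\[
\Reg\ge\tfrac14\sum\nolimits_t(k_t+n_tv\one_{U_t}).
\]
Let $j_t$ be the count of item 2 before period $t$, and let $S_1,S_2$ be the tape sums. Evaluated under $\P_0$, the likelihood ratio of $\P_v$ to $\P_0$ on the data before period $t$ is $\exp(vS_2(j_t)-v^2j_t/2)$.

Put $z=10\log n$. Let $\Omega_0$ be the event that $|S_a(j)|\le\sqrt{zj}$ for both items and all $j\le n$, and that for each $t$ at most $zM_{t-1}$ users explore before period $t$. Gaussian tails and~\eqref{eq:count} give $\P_0(\Omega_0)\ge1-1/n$.

On $\Omega=\Omega_0\cap\bigcap_tU_t$, item 2 is observed only through exploration. So $j_t\le zM_{t-1}$ and $|S_2(j_t)|\le z\sqrt{M_{t-1}}$. The likelihood ratio is then at least $e^{-2}$ for $0\le v\le1/(z\sqrt{M_{t-1}})$. Changing measure separately in each period gives
\begin{align*}
\int_0^1\E_v[\Reg]\,dv&\ge\frac{1}{4e^2}\E_0\Big[\one_\Omega\sum_t\Big(\frac{k_t}{z\sqrt{M_{t-1}}}+\frac{n_t}{2z^2M_{t-1}}\Big)\Big]\\
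&\ge\P_0(\Omega)\,\Phi^*/(8e^2z^2).
\end{align*}
The last step holds because every realized $k$ is a plan. It remains to bound $\P_0(\Omega)$.

(a) Require that the first user has type 1 and receives item 1, which has probability at least $1/4$. Require also that the noise of item 1 sums to at least $1$ in period 1 and to at least $0$ in each later period, and that the noise of item 2 sums to at most $0$ in each period. Given the past and a period's assignments, its two sums are independent centered Gaussians, or zero. So these requirements hold with probability at least $4^{-T-2}$.

By~\eqref{eq:est} and the tie-breaking rule, they imply every $U_t$. Thus $\P_0(\Omega)\ge4^{-T-2}-1/n$, which suffices if $4^{-T-2}\ge2/n$. Otherwise $4^{-T}\Phi^*\le4^{-T}n\le32$, and the constant expected regret of the first user suffices.

(b) For each type, add $2\sqrt{z/(j+1)}$ to the ridge estimate of item 1 and subtract it from that of item 2, where $j$ is the count of the pair concerned. This moves each $\hat\theta_{t,a}$ by $\sqrt{8z}$ in the $V_t$-norm, so the proof of Lemma~\ref{lem:examples}(a) still applies. On $\Omega_0$ the shift exceeds the error in~\eqref{eq:est}. Every $U_t$ therefore holds on $\Omega_0$, and $\P_0(\Omega)\ge1/2$. \qed

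\paragraph{Proof of Theorem~\ref{thm:small}}
Let $O_b$ be the event that item $b$ has final count at most $5m$, or that at least $m$ of its first $5m$ observations come from the explore group. We first show that
\begin{equation}
\label{eq:trap}
\P_0(O_1)+\P_0(O_2)\ge c .
\end{equation}
Let $E_a=\{|S_a(j)|\le8j/\sqrt m\text{ for all }j\ge m\}$. Kolmogorov's inequality on dyadic blocks gives $\P_0(E_a)\ge15/16$.

If some final count is below $m$, then $O_1\cup O_2$ holds. Otherwise consider the first end of a period at which both counts are at least $m$. Batches have size at most $m$, so one count is then below $2m$. Call that item the laggard, taking the lower index if both qualify.

Let $F_b$ be the event that $b$ is the laggard, that $S_b(2m)\le16\sqrt m$, and that $E_a$ holds for the other item $a$. With probability at least $7/8$, either there is no laggard or $F_1\cup F_2$ holds. The event $F_b$ does not depend on tape $b$ beyond entry $2m$. It is therefore independent of
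\[
F_b'=\{S_b(j)-S_b(2m)\le-80\sqrt m\text{ for all }3m\le j\le5m\}.
\]
We have $\P_0(F_b')\ge c$: ask for $S_b(3m)-S_b(2m)\le-90\sqrt m$, and apply Kolmogorov's inequality to the next $2m$ steps.

On $F_b\cap F_b'$, consider a period that starts with the count of $b$ in $[3m,5m]$. The count of $a$ is then at least $m$. By~\eqref{eq:est}, the estimate of $b$ is below $\theta-10/\sqrt m$ and that of $a$ is at least $\theta-9/\sqrt m$. So greedy chooses $a$. Observations $4m,\dots,5m$ of item $b$ can occur only in such periods, and hence only by exploration. Thus $O_b$ holds, which proves~\eqref{eq:trap}.

Choose $b$ with $\P_0(O_b)\ge c$. Let $\P_v$ raise the type-1 mean of $b$ by $v\in[1/(2\sqrt m),1/\sqrt m]$. The event $O_b$ depends on that pair's rewards only through the first $5m$. By Cauchy--Schwarz,
\[
\P_v(O_b)\ge e^{-5mv^2}\P_0(O_b)^2\ge c .
\]
Apply~\eqref{eq:count} with $y=m/2$. For $m\ge C$, it follows that with $\P_v$-probability at least $c$,
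\[
\sum\nolimits_tk_t\ge m/4\quad\text{or}\quad\tfrac12\sum\nolimits_tn_t\pi_t(b|e_1)\le11m .
\]
In the first case $\Reg\ge m/16$. In the second, $n\ge m^{3/2}$ gives
\[
\Reg\ge v(n/2-11m)\ge n/(8\sqrt m)\ge m/8 .
\]
The parameters considered have prior probability at least $c/\sqrt m$. This proves (a) and (b).

For the consequences we may take $n$ large, since the first user has constant expected regret. Part (a) with $m=\lfloor n^{2/3}\rfloor$ gives the first. A fixed schedule with $\sum_tk_t\ge\sqrt n$ pays $c\sqrt n$ on type 2. For any other fixed schedule, use (b) with $m=\lceil4\sqrt n\rceil$. \qed

\paragraph{Proof of Proposition~\ref{prop:only}}
Let $\Delta=\theta_2-\theta_1$. Let $\E_t$ condition on the explore-group data before period $t$ and on the internal randomness of the learner and the rule. If $j_t$ users have explored, the posterior of $\Delta$ is Gaussian with covariance at least $\sigma_t^2I$, where $\sigma_t^2=1/(1+j_t)$.

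At a user with $|x^\top\E_t\Delta|\le\sigma_t$, either item has posterior expected regret at least $c\sigma_t$. These users have mass at least $c\sigma_t/(1+\E_t\|\Delta\|)$. A randomized user costs $\E_t\|\Delta\|/\pi$, and $\E_t\|\Delta\|\ge1/\E_t[\|\Delta\|^{-1}]$.

Both $\|\Delta\|$ and $\|\Delta\|^{-1}$ are integrable in two dimensions. By Doob's inequality and~\eqref{eq:count}, with probability at least $1/2$ we have, for all $t$,
\[
\E_t\|\Delta\|\le C,\qquad\E_t[\|\Delta\|^{-1}]\le C,\qquad1+j_t\le3M_{t-1}.
\]
On this event the posterior expected regrets of the periods sum to at least $c(y+(n-y)/(1+y))$, where $y=\sum_tk_t$. This is at least $c(2\sqrt{n+1}-2)$. Taking expectations finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:delay}}
Take $n$ large, and put $\nu=n^{1/4}$ and $z=\log n$. For a given type, let $\Delta$ be the difference of its two means, with posterior $N(\delta_t,\sigma_t^2)$ at the start of period $t$. The type is \emph{resolved} from the first period with $|\delta_t|>z\sigma_t$ onward. Its posterior greedy regret $\E_t[\Delta_+]-(\delta_t)_+$ is a nonnegative supermartingale, and is at most $n^{-2}$ at resolution. So greedy errors on resolved types cost $O(1)$ in total.

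\emph{The policy.} There are three phases.
\begin{enumerate}[leftmargin=0.6cm]
\item Use batches of sizes $1,2,4,\dots$ until their total $u_0$ is at least $\nu^2$. Set $\eps_t=1$ if some type is unresolved, and $\eps_t=0$ otherwise.
\item Let $u_i=(1+z^{-4})^iu_0$, and let $p=O(z^5)$ be the first index with $u_p\ge\nu^{8/3}$. Use $p$ batches of size $\lceil\nu^3\rceil$, called stages $0,\dots,p-1$. A type is \emph{active} at stage $i$ if it is unresolved and its greedy item is the same in stages $0,\dots,i$. At stage $i$ set $k_t=u_{i+1}-u_i$ if some type is active, and $k_t=0$ otherwise.
\item Serve all remaining users greedily in one batch.
\end{enumerate}

By Gaussian tails and Freedman's inequality, the following hold with probability $1-O(n^{-2})$:
\begin{itemize}[leftmargin=0.5cm]
\item all four means have modulus at most $z$, and $|\Delta-\delta_t|\le z\sigma_t$ for both types and all $t$;
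\item every tape has $|S(j)-S(j')|\le z\sqrt{|j-j'|}$ for $0\le j,j'\le n$;
\item every count is within $z\sqrt\Lambda+z^2$ of the sum $\Lambda$ of its conditional means.
\end{itemize}
The complement costs $O(1)$, so we work on this event. An unresolved type then has $|\Delta|\le2z\sigma_t$.

\emph{Few types stay active.} We claim that for each type,
\begin{equation}
\label{eq:active}
\P(\text{active at stage }i)=\tO(\nu/u_i).
\end{equation}
Suppose the type is active at stage $i$. Exploration has then run throughout. So the non-greedy item has count $j_l=(1+O(z/\nu))u_l/4$ at the start of each stage $l\le i$, and $|\Delta|\le Cz/\sqrt{u_i}$. Put $j^*=u_i/z^4$. If $j^*<2u_0$, the bounded density of $\Delta$ already gives~\eqref{eq:active}.

Assume $j^*\ge2u_0$, and let $S$ be the tape sum of the non-greedy item. From stage 1 on, the greedy item has count at least $\nu^3/8\ge u_i$. Comparing the two estimates in~\eqref{eq:est} gives
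\[
S(j_l)\le Czj_l/\sqrt{u_i}+z\qquad(1\le l\le i).
\]
Every integer $j\in[u_0,j^*]$ satisfies $0\le j-j_l\le2j/z^4$ for some such $l$. The bound on tape increments therefore yields
\begin{equation}
\label{eq:persist}
S(j)\le C\sqrt j/z\quad\text{for all }j\in[u_0,j^*].
\end{equation}

We now bound the probability of~\eqref{eq:persist} for a fixed tape. If the right side were $0$, it would be at most $C\sqrt{u_0/j^*}$. To see this, interpolate $S$ by a Brownian motion, whose oscillation on each unit interval up to $n$ is at most $z$ except with probability $O(n^{-2})$. Then condition on $S(u_0)$ and use the reflection principle.

Restoring the boundary $C\sqrt j/z$ amounts to shifting step $j$ by $C(\sqrt j-\sqrt{j-1})/z$. The squares of these shifts sum to $s=O(1/z)$. The corresponding likelihood ratio has $L^z$-norm $e^{(z-1)s/2}=O(1)$. By H\"older's inequality, \eqref{eq:persist} has probability at most
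\[
C(u_0/j^*)^{(1-1/z)/2}\le C\sqrt{u_0/j^*}.
\]
The noise tapes are independent of $\Delta$. A union bound over the two tapes bounds the probability of being active by $C(z/\sqrt{u_i})\sqrt{u_0/j^*}$. This proves~\eqref{eq:active}.

\emph{Regret.} In phase 1, a type that is unresolved after $N$ users has $|\Delta|=\tO((1+N)^{-1/2})$. The next batch has size $N+1$, so its exploration costs $\tO(\sqrt{1+N})$ in expectation. The total is $\tO(\nu)$.

In phase 2, exploration costs $\sum_i(u_{i+1}-u_i)\,\tO(\nu/u_i)=\tO(\nu)$ by~\eqref{eq:active}. An unresolved type has $|\Delta|=\tO(1/\nu)$. Since $\E[|\Delta|\one\{|\Delta|\le y\}]\le Cy^2$, greedy errors cost $\tO(p\nu^3/\nu^2)=\tO(\nu)$.

In phase 3 there are two cases for an unresolved type. If its greedy item changed during phase 2, both counts are at least $\nu^3/8$. Then $|\Delta|=\tO(\nu^{-3/2})$, and the expected cost is $\tO(n/\nu^3)$. Otherwise it was active at stage $p-1$. This has probability $\tO(\nu^{-5/3})$ and forces $|\Delta|=\tO(\nu^{-4/3})$, so the cost is again $\tO(n/\nu^3)=\tO(\nu)$. \qed

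\begin{thebibliography}{99}
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{agarwal} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.
\bibitem{voql} A. Agarwal, Y. Jin and T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
\bibitem{bani} K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425, 2023.
\bibitem{bastani} H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.
\bibitem{che} E. Che, H. Ceylan, J. McInerney and N. Kallus. Optimization of epsilon-greedy exploration. arXiv:2506.03324, 2025.
\bibitem{chernoff} H. Chernoff. Sequential tests for the mean of a normal distribution. Fourth Berkeley Symposium, 1961.
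\bibitem{gentile} C. Gentile, Z. Wang and T. Zhang. Achieving minimax rates in pool-based batch active learning. ICML, 2022.
\bibitem{gz} A. Goldenshluger and A. Zeevi. A linear response bandit problem. Stochastic Systems, 2013.
\bibitem{hao} B. Hao, T. Lattimore and C. Szepesv\'ari. Adaptive exploration in linear contextual bandit. AISTATS, 2020.
\bibitem{kannan} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
\bibitem{kim} S.-J. Kim and M. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. NeurIPS, 2024.
\bibitem{lai} T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Annals of Statistics, 1987.
\bibitem{langford} J. Langford and T. Zhang. The epoch-greedy algorithm for multi-armed bandits with side information. NeurIPS, 2007.
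\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
\bibitem{raghavan} M. Raghavan, A. Slivkins, J. W. Vaughan and Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. SIAM Journal on Computing, 2023.
\bibitem{russo} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem{slivkins} A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
\bibitem{tropp} J. A. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.
\end{thebibliography}

\end{document}
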